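\documentclass[leqno]{scrartcl}

\usepackage{amsmath, amssymb, amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Roy's largest root under alternatives of any rank: An exact birth-and-death representation and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
Power calculations for Roy's test require the distribution of the largest eigenvalue of a Wishart or $F$ matrix under the alternative. The available formulas either grow in complexity with the dimension or are approximations, valid for strong signals or large matrices. We give an exact description in which the dimensions appear only as coefficients. For real or complex Gaussian data and a rank-one alternative, the probability that the largest root exceeds $t$ equals the probability that an explicit birth-and-death chain, started at time $t$, explodes. The signal affects only the initial state. The result holds for every signal strength in all five classical single-matrix and double-matrix settings, provided the error matrix is nonsingular. For alternatives of rank $r$ the same holds with a chain on $r$ integers. As consequences, the null distribution determines the rank-one power through a three-term recurrence, and for each fixed rank the distribution can be evaluated in time polynomial in the dimensions, the threshold and the number of digits. In the rank-one case we also obtain the distribution of every other root and, for a single matrix, the joint law of the largest root and the overlap of its eigenvector with the signal direction.
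\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------------

Let $G$ be an $m\times n_H$ matrix of independent standard Gaussian variables, real or complex, with $\E|G_{ij}|^2=1$. Let $M$ be a fixed or random signal matrix independent of $G$, and put
\begin{equation}\label{eq:model}
H=(M+G)(M+G)^\dagger,\qquad \Omega=MM^\dagger .
\end{equation}
In the \emph{single-matrix} setting the noise covariance is known and we set $E=I$. In the \emph{double-matrix} setting it is estimated by a Wishart matrix $E\sim\cW_m(n_E,I)$, independent of $(M,G)$, with $n_E\ge m$. We write $\ell_1\ge\ell_2\ge\cdots$ for the eigenvalues of $E^{-1}H$, so that $\ell_1$ is Roy's largest root. After whitening, each of the five problems in the classification of James \cite{James} takes this form; see Table~\ref{tab:cases}. The power of Roy's test is $\Pr(\ell_1>t)$, where the threshold $t$ is fixed by the null case $M=0$.

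Exact expressions for this probability go back to the 1960s \cite{Constantine,James}. They are series of zonal polynomials, indexed by partitions whose number of rows grows with the dimension. The same is true of the recent rank-one formulas of Shimizu and Hashiguchi \cite{SH1,SH2}. For complex data there are determinants of order $\min(m,n_H)$ \cite{Khatri,KA}. For real data, Chiani \cite{Chiani} expressed the null distributions as Pfaffians, and Mo \cite{Mo} treated a single covariance spike by contour integration. In the central case one may also integrate the differential equations of Muirhead \cite{Muirhead70} numerically \cite{HNTT,Noro}.

Simpler descriptions arise in two limits. For large matrices, Ram\'irez, Rider and Vir\'ag \cite{RRV} and Bloemendal and Vir\'ag \cite{BV} characterized the limiting null and spiked laws by the explosion of a diffusion. For fixed dimensions and a strong rank-one signal, Johnstone and Nadler \cite{JN} approximated $\ell_1$ by combinations of $\chi^2$ and $F$ variables. They describe the lack of a tractable non-null distribution as a longstanding problem, and list alternatives of higher rank as a direction for further work. Dharmawansa, Nadler and Shwartz \cite{DNS} extended these approximations to complex data and to the leading eigenvector.

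In this paper we show that a description by a Markov process holds exactly, without any limit. For example, for a single complex matrix with a rank-one mean of squared norm $\omega$, let a chain on the nonnegative integers jump at time $u$
\[
k\to k+1\ \text{ at rate }\ \frac{(k+m)(k+n_H)}{u},\qquad\qquad k\to k-1\ \text{ at rate }\ k .
\]
If it starts at time $t$ from a Poisson($\omega$) state, then it reaches infinity in finite time with probability exactly $\Pr(\ell_1>t)$. Theorem~\ref{thm:one} of Section~\ref{sec:main} gives the corresponding statement in all five cases, real and complex, and Theorem~\ref{thm:rank} does so for every rank.

These theorems are finite-dimensional counterparts of the results in \cite{RRV,BV}, and the idea of reading a distribution function as an explosion probability comes from there. On the analytic side, the closest earlier results are Muirhead's equations (see Remark~\ref{rem:pde}) and the Fokker--Planck equations for averages of characteristic polynomials studied by Rumanov \cite{Rumanov}. Related Markov chains on partitions appear in \cite{BO,Huang}. To our knowledge, no such representation of Roy's root has been given in finite dimension. The proof combines two integration-by-parts identities for zonal polynomials, in the proportion that closes the resulting system on partitions with at most $r$ rows.

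Section~\ref{sec:vector} treats the leading eigenvector. In Section~\ref{sec:appl} we derive closed-form bounds on the detection probability, and remove the small-noise assumption from the antenna allocation result of \cite{DNS}. Section~\ref{sec:comp} deals with computation. The main proofs are in the appendices.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|p{7.6cm}|l|}
\hline
Case & Problem & Initial state $K_0$\\ \hline
1 & Gaussian signal, known noise covariance:\newline $H\sim\cW_m(n_H,I+\lambda vv^\dagger)$, $E=I$ & $\mathrm{NB}\big(\gamma n_H,\ \lambda/(1+\lambda)\big)$\\ \hline
2 & Constant modulus signal or Rician channel:\newline $\Omega=\omega vv^\dagger$, $E=I$ & $\mathrm{Poisson}(\gamma\omega)$\\ \hline
3 & Gaussian signal, estimated noise covariance:\newline $H$ as in case 1, $E\sim\cW_m(n_E,I)$ & $\mathrm{NB}\big(\gamma n_H,\ \lambda/(1+\lambda)\big)$\\ \hline
4 & Multivariate analysis of variance:\newline $H$ as in case 2, $E\sim\cW_m(n_E,I)$ & $\mathrm{Poisson}(\gamma\omega)$\\ \hline
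5 & One canonical correlation $\rho$ between groups of sizes $p\le q$, with $n\ge p+q$ degrees of freedom:\newline $(m,n_H,n_E)=(p,q,n-q)$ & $\mathrm{NB}(\gamma n,\ \rho^2)$\\ \hline
\end{tabular}
\caption{The five settings under a rank-one alternative, with $\|v\|=1$. Here $\gamma=\frac12$ for real and $\gamma=1$ for complex data, and $\mathrm{NB}(a,\xi)$ gives mass $(1-\xi)^a(a)_k\xi^k/k!$ to $k$. In case 5 the largest squared sample canonical correlation is $\ell_1/(1+\ell_1)$.}
\label{tab:cases}
\end{table}

%----------------------------------------------------------------------
\section{On the Exact Distribution of the Largest Root}\label{sec:main}
%----------------------------------------------------------------------

Throughout, $\gamma=\frac12$ for real data and $\gamma=1$ for complex data. We write $(a)_k=a(a+1)\cdots(a+k-1)$ and
\[
s=\min(m,n_H),\qquad \nu=\max(m,n_H),\qquad N=n_H+n_E .
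\]
We begin with rank one. Let $K(\cdot)$ be the Markov chain on $\{0,1,2,\dots\}$ whose birth and death rates at time $t>0$ are
\begin{equation}\label{eq:rates}
B_k(t)=\frac{(k+\gamma m)(k+\gamma n_H)}{\gamma t},\qquad
D_k(t)=\begin{cases}k&\text{single matrix},\\[2pt]
\dfrac{k(k-1+\gamma N)}{\gamma(1+t)}&\text{double matrix}.\end{cases}
\end{equation}
The chain \emph{explodes} if it reaches infinity in finite time. Denote by $p_k(t)$ the probability that it never explodes when started from $k$ at time $t$.

\begin{theorem}\label{thm:one}
Suppose that $M$ has rank at most one, and let $K_0$, given $M$, be Poisson with mean $\gamma\tr\Omega$. Then for every $t>0$,
\begin{equation}\label{eq:main}
\Pr(\ell_1>t)=\Pr(\text{the chain started from $K_0$ at time $t$ explodes})=1-\E\,p_{K_0}(t).
\end{equation}
The functions $p_k$ satisfy
\begin{equation}\label{eq:rec}
p_k'=B_k\,(p_k-p_{k+1})-D_k\,(p_{k-1}-p_k),\qquad k\ge0 ,
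\end{equation}
where the last term is absent for $k=0$.
\end{theorem}

In cases 1 and 3, $\gamma\tr\Omega$ is $\lambda$ times a Gamma$(\gamma n_H)$ variable. In case 5, conditioning on the second group of variables gives the model \eqref{eq:model}, with $\gamma\tr\Omega$ equal to $\rho^2/(1-\rho^2)$ times a Gamma$(\gamma n)$ variable \cite{JN,DNS}. This yields the last column of Table~\ref{tab:cases}.

\begin{remark}
The function $p_0$ is the null distribution function of $\ell_1$, and Eq.~\eqref{eq:rec} expresses $p_{k+1}$ through $p_k$, $p_k'$ and $p_{k-1}$. Hence the null distribution determines the power against every rank-one alternative. Any exact null formula, such as those of \cite{Chiani}, becomes an exact non-null formula by repeated differentiation.
\end{remark}

\begin{remark}
The phase transition for large spiked matrices is visible in the rates. For a single matrix, the drift $B_k-D_k$ vanishes at $k=\gamma\omega$ when $t=(\omega+m)(\omega+n_H)/\omega$, the familiar location of an outlying eigenvalue. The two zeros of the drift merge when $t=(\sqrt m+\sqrt{n_H})^2$ and $\omega=\sqrt{mn_H}$. These are the Marchenko--Pastur edge and the critical signal strength.
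\end{remark}

\begin{remark}\label{rem:pde}
In case 1, averaging Eq.~\eqref{eq:rec} over $K_0$ shows that $F(t,\lambda)=\Pr(\ell_1\le t)$ solves
\[
\gamma t\,\partial_tF+\lambda(1+\lambda)^2\,\partial_\lambda^2F+\big[(1+\lambda)(\gamma m+\lambda+\gamma n_H\lambda)-\gamma t\lambda\big]\partial_\lambda F=0 .
\]
This equation can also be obtained by restricting the system of \cite{Muirhead70} to matrices with $m-1$ equal eigenvalues. It plays the role of the boundary value problem of \cite{BV}.
\end{remark}

Siegmund's duality \cite{Siegmund} separates the signal from the noise. Fix $T>0$ and an integer $L\ge1$. Let $Z$ be the chain on $\{0,\dots,L\}$ that starts at time $T$ and runs as $t$ \emph{decreases}. It jumps from $z\ge1$ to $z-1$ at rate $B_{z-1}(t)$, and from $z<L$ to $z+1$ at rate $D_z(t)$. We take $Z$ independent of $K_0$, and write $\Pr_z$ when $Z(T)=z$.

\begin{proposition}\label{prop:dual}
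Under the assumptions of Theorem~\ref{thm:one}, for $0<t\le T$ and $1\le z\le L$,
\begin{equation}\label{eq:bracket}
p_{z-1}(T)\,{\Pr}_z\big(Z(t)>K_0\big)\le\Pr(\ell_1\le t)\le{\Pr}_L\big(Z(t)>K_0\big)+p_L(T).
\end{equation}
Moreover, $\Pr(\ell_1\le t)=\lim_{T\to\infty}\lim_{L\to\infty}\Pr_L(Z(t)>K_0)$.
\end{proposition}

Taking $K_0=0$, the null distribution of Roy's root is the limiting law of the extinction time of $Z$. The law of $Z(t)$ solves a tridiagonal system of linear differential equations that does not involve the signal. One solution therefore serves for a whole power curve.

The remaining roots are described by continuing the chain $K$ after it explodes.

\begin{proposition}\label{prop:count}
Under the assumptions of Theorem~\ref{thm:one}, start $K$ from $K_0$ at time $t$. After each explosion, lower $m$ and $n_H$ by one, keep $n_E$, and restart from $0$ at the current time. Stop after $s$ explosions. Then the total number of explosions has the same law as $\#\{i:\ell_i>t\}$.
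\end{proposition}

\subsection{On alternatives of higher rank}

Fix $1\le r\le s$. The state is now a partition $\kappa=(\kappa_1\ge\dots\ge\kappa_r\ge0)$, of size $|\kappa|=\sum\kappa_i$. Put
\begin{equation}\label{eq:A}
c_i=\kappa_i-\gamma(i-1),\qquad A_i^\pm=\prod_{l\le r,\ l\ne i}\Big(1\pm\frac{\gamma}{c_i-c_l}\Big).
\end{equation}
To treat both settings together, define
\begin{equation}\label{eq:xtheta}
\begin{aligned}
x(t)&=\gamma t,&\quad\theta(c)&=1&\quad&\text{(single matrix)},\\
x(t)&=t/(1+t),&\theta(c)&=\gamma N+c&&\text{(double matrix)}.
\end{aligned}
\end{equation}
With $e_i$ the $i$-th unit vector, the chain jumps
\begin{equation}\label{eq:ratesr}
\begin{aligned}
\kappa&\to\kappa+e_i&&\text{at rate }\ \frac{1}{\gamma rt}\,(c_i+\gamma m)(c_i+\gamma n_H)\,A_i^+,\\
\kappa&\to\kappa-e_i&&\text{at rate }\ \frac{x(t)}{\gamma rt}\,\theta(c_i-1)\,\big(c_i+\gamma(r-1)\big)\,A_i^- .
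\end{aligned}
\end{equation}
Since $c_i-c_{i+1}\ge\gamma$, with equality exactly when $\kappa_i=\kappa_{i+1}$, a rate is positive if its target is a partition and zero otherwise. For $r=1$ we recover Eq.~\eqref{eq:rates}. Let $\cL_t$ be the generator, and let $p_\kappa(t)$ be the probability of no explosion from $\kappa$ at time $t$. Let $C_\kappa$ be the real or complex zonal polynomials, normalized by $\sum_{|\kappa|=k}C_\kappa(X)=(\tr X)^k$.

\begin{theorem}\label{thm:rank}
Suppose that $M$ has rank at most $r$, where $1\le r\le s$. Then for every $t>0$, $\Pr(\ell_1>t)$ is the probability that the chain \eqref{eq:ratesr} explodes when started at time $t$ from the distribution
\begin{equation}\label{eq:pi}
\pi_\kappa=\E\big[e^{-\gamma\tr\Omega}\,C_\kappa(\gamma\Omega)\big]\big/|\kappa|!\,.
\end{equation}
The function $p_\kappa(t)$ solves $(\partial_t+\cL_t)p=0$ and is nonincreasing in each $\kappa_i$. It is unchanged if $r\le s$ is increased by appending zeros to $\kappa$.
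\end{theorem}

\begin{remark}\label{rem:weights}
In cases 1, 3 and 5 we have $\Omega\sim\cW_m(n,\Lambda)$. Here $n=n_H$ if $H\sim\cW_m(n_H,I+\Lambda)$, while $n=N$ and $\Lambda=\mathrm{diag}(\rho_i^2/(1-\rho_i^2))$ for canonical correlations $\rho_i$. With $\Xi=\Lambda(I+\Lambda)^{-1}$ and $(a)_\kappa=\prod_i(a-\gamma(i-1))_{\kappa_i}$, the Wishart expectation of $C_\kappa$ \cite{James} gives
\[
\pi_\kappa=\det(I-\Xi)^{\gamma n}\,(\gamma n)_\kappa\,C_\kappa(\Xi)/|\kappa|!\,.
\]
Every nonsingular covariance is a multiple of some $I+\Lambda$, and $r=s$ is always allowed. Thus Theorem~\ref{thm:rank} covers all alternatives in the five problems.
\end{remark}

%----------------------------------------------------------------------
\section{On the joint law of the largest root and its eigenvector}\label{sec:vector}
%----------------------------------------------------------------------

Consider a single matrix with $m\ge2$, and suppose that the columns of $M$ are multiples of a fixed unit vector $v$. Let $\hat v$ be the leading unit eigenvector of $H$ and $R=|\hat v^\dagger v|^2$. This overlap governs the depth of the notch that a dominant mode rejection beamformer places on an interferer \cite{WB}. Small-noise approximations to its law were given in \cite{DNS}, and its marginal density in the complex case 1 was studied in \cite{DDC}. The functions $p_k$ determine its joint law with $\ell_1$.

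\begin{proposition}\label{prop:vector}
In this setting, let $\beta(u)$ be the $\mathrm{Beta}(\gamma,\gamma(m-1))$ density and
\begin{equation}\label{eq:h}
h_j(t)=\sum_{i=0}^j\frac{(-\gamma)_{j-i}\,(\gamma t)^{j-i}}{(j-i)!}\,\frac{(\gamma m)_i(\gamma n_H)_i}{i!}\,p_i'(t).
\end{equation}
The density of $(\ell_1,R)$ at $(t,u)$ is
\begin{equation}\label{eq:joint}
\beta(u)\sum_{k\ge0}\Pr(K_0=k)\,\frac{k!}{(\gamma n_H)_k}\sum_{j=0}^k\frac{(\gamma tu)^{k-j}\,(1-u)^j}{(k-j)!\,(\gamma(m-1))_j}\,h_j(t).
\end{equation}
In the complex case 1, write $\xi=\lambda/(1+\lambda)>0$ and let $f(t;\xi)$ be the density of $\ell_1$. Then
\begin{equation}\label{eq:cond}
\Pr(R>u\mid\ell_1=t)=\frac{\Psi((1-u)\xi)}{\Psi(\xi)},\qquad\Psi(y)=y^{m-1}(1-y)^{-n_H}e^{-yt}f(t;y).
\end{equation}
\end{proposition}

%----------------------------------------------------------------------
\section{Applications}\label{sec:appl}
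%----------------------------------------------------------------------

We give two uses of the representation that do not require solving its equations.

\subsection{Bounds on the Detection Probability}

Consider Roy's test with threshold $t$, false alarm probability $\alpha=1-p_0(t)$ and detection probability $P_D=\Pr(\ell_1>t)$. Define
\[
w_k=\prod_{j=1}^k\Big(1+\frac\gamma j\Big)\frac{D_j(t)}{B_j(t)},\qquad \mu=\frac{t\,p_0'(t)}{\gamma mn_H}\sum_{k\ge0}w_k .
\]
The series converges by the ratio test. Let $Y$ be independent of $K_0$, with $\Pr(Y=k)\propto w_k$. The following bounds use only the null distribution function and density at the threshold.

\begin{claim}
For $s\ge2$ and every rank-one alternative,
\[
\alpha+\mu\Pr(K_0>Y)\le P_D\le\alpha+(1-\alpha)\Pr(K_0>Y).
\]
\end{claim}

\begin{proof}
Put $q_k=p_k-p_{k+1}\ge0$. Since $p_k\to0$ by Eq.~\eqref{eq:far} below, $\sum q_k=1-\alpha$. Apply Theorem~\ref{thm:rank} with $r=2$ at $\kappa=(k,0)$, $k\ge1$. As $p_{(k,1)}\le p_k$, it gives
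\[
2p_k'\ge\Big(1+\frac{\gamma}{k+\gamma}\Big)B_kq_k-D_kq_{k-1}.
\]
Substituting Eq.~\eqref{eq:rec} yields $\frac{k}{k+\gamma}B_kq_k\ge D_kq_{k-1}$, so $q_k/w_k$ is nondecreasing. Therefore
\[
q_0\sum_{j<k}w_j\le\sum_{j<k}q_j\le(1-\alpha)\Pr(Y<k).
\]
Finally, $1-p_k=\alpha+\sum_{j<k}q_j$ and $q_0=p_0'/B_0$. Averaging over $K_0$ proves the claim.
\end{proof}

\subsection{Antenna Allocation in a Rician MIMO Channel}

A rank-one Rician channel with $n_T$ transmitting and $n_R$ receiving antennas is a fixed multiple of a complex $n_R\times n_T$ matrix $M+G$. Here $M$ has rank at most one and $\tr\Omega=c\,n_Tn_R$, where $c\ge0$ is the ratio of direct to scattered power. Under maximal ratio transmission, an outage is the event $\ell_1\le t$. Kang and Alouini \cite{KA} observed numerically that an even split of the antennas is best, and \cite{DNS} derived this from an approximation for large $c$.

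\begin{claim}
For every $c\ge0$ and $t>0$, with $n_T+n_R$ fixed, the outage probability is a nonincreasing function of $n_Tn_R$. In particular, it is smallest when $|n_T-n_R|\le1$.
\end{claim}

\begin{proof}
The birth rate is $[k^2+k(n_T+n_R)+n_Tn_R]/t$, the death rate is $k$, and the initial state is Poisson($c\,n_Tn_R$). For two allocations, couple the initial states so that the larger product starts at least as high. Let the chains move independently when apart. When they coincide, let them share all deaths, and all births of the chain with the smaller rate. The order is preserved, so the upper chain explodes whenever the lower one does. Now apply Theorem~\ref{thm:one}.
\end{proof}

%----------------------------------------------------------------------
\section{Computation}\label{sec:comp}
%----------------------------------------------------------------------

The number of terms in a truncated zonal series grows faster than any polynomial as the dimension and the degree increase. Our system involves partitions with only $r$ rows, whatever the dimension. This leads to a polynomial-time algorithm that includes the real noncentral cases.

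\begin{proposition}\label{prop:comp}
Fix $r$, and consider any of the five problems, real or complex, under an alternative of rank at most $r$. Suppose that $t$ and the eigenvalues of $\Omega$ (cases 2 and 4) or $\Lambda$ (cases 1, 3 and 5) are rational. Then $\Pr(\ell_1\le t)$ can be computed deterministically to within $2^{-d}$, in time polynomial in $m,n_H,n_E,t,d$ and the bit length of the input.
\end{proposition}

The algorithm uses exact arithmetic, and we have not optimized the exponent. The bounds \eqref{eq:bracket} involve only nonnegative quantities and may be better suited to floating-point work. We report no numerical experiments.

\appendix

%----------------------------------------------------------------------
\section{Proofs}
%----------------------------------------------------------------------

Let $x_i=x(\ell_i)$ for $i\le s$, with $x(\cdot)$ as in Eq.~\eqref{eq:xtheta}. When $M=0$, these variables, listed in random order, have the classical density \cite{James,Muirhead82}
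\begin{equation}\label{eq:W}
W\propto\prod_{i=1}^sx_i^{a-1}\varpi(x_i)\prod_{i<l}|x_i-x_l|^{2\gamma},\qquad a=\gamma(\nu-s+1).
\end{equation}
For a single matrix, $\varpi(x)=e^{-x}$ on $(0,\infty)$. For two matrices, $\varpi(x)=(1-x)^{b-1}$ on $(0,1)$ with $b=\gamma(n_E-m+1)$, so that $\gamma N=a+b+2\gamma(s-1)$.

For $\kappa$ with at most $s$ rows, put $\varphi_\kappa=C_\kappa(x_1,\dots,x_s)/C_\kappa(I_s)$. The gamma and beta integrals of \cite{Constantine} and \cite[Ch.~VII]{FK}, valid for all real $a,b>0$, state that
\begin{equation}\label{eq:z}
z_\kappa:=\int\varphi_\kappa W=\begin{cases}(\gamma\nu)_\kappa&\text{single matrix},\\(\gamma\nu)_\kappa/(\gamma N)_\kappa&\text{double matrix}.\end{cases}
\end{equation}
Let $P_\kappa$ be the law with density $\varphi_\kappa W/z_\kappa$, and let $F_\kappa(t)=P_\kappa(\ell_1\le t)$. We will show that $F_\kappa=p_\kappa$, using three lemmas that are proved in Appendix~\ref{sec:lemmas}.

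\begin{lemma}\label{lem:mix}
\begin{enumerate}
\item[(i)] In the model \eqref{eq:model}, the law of the roots is $\sum_\kappa\pi_\kappa P_\kappa$.
\item[(ii)] Under $P_\kappa$, the $\ell_i$ are distributed as the nonzero eigenvalues of $E^{-1}XX^\dagger$. Here $X$ is an $m\times s$ matrix with independent entries, independent of $E$. It is zero above the diagonal, standard Gaussian below it, and $X_{ii}>0$ with $\gamma X_{ii}^2\sim\mathrm{Gamma}(\kappa_i+\gamma(n_H-i+1))$.
\item[(iii)] $F_\kappa(t)$ is nonincreasing in each $\kappa_i$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:eq}
Let $1\le r,j\le s$. The function $u_\kappa(t)=P_\kappa(\ell_j\le t)$ is continuously differentiable in $t>0$, and satisfies $(\partial_t+\cL_t)u=0$ on partitions with at most $r$ rows.
\end{lemma}

Write $K(t)$ for the chain \eqref{eq:ratesr}, $K_1(t)$ for its first row, and $\zeta_L$ for the first time that $|K|\ge L$. The explosion time is $\zeta=\lim_L\zeta_L\le\infty$.

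\begin{lemma}\label{lem:lyap}
Let $\delta>0$. Almost surely on $\{\zeta=\infty\}$, there are arbitrarily large times $t$ at which
\begin{equation}\label{eq:safe}
K_1(t)\le\begin{cases}(1+\delta)\gamma t&\text{single matrix},\\ \delta(1+t)&\text{double matrix}.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:rank}]
The polynomial $C_\kappa(\Omega)$ vanishes if $\kappa$ has more rows than the rank of $\Omega$. Thus $\pi$ is a distribution on the state space of the chain. For $r=1$ we have $C_{(k)}(\Omega)=(\tr\Omega)^k$, so $\pi$ is the law of $K_0$. By Lemmas~\ref{lem:mix} and~\ref{lem:eq}, it suffices to start the chain from $\kappa$ at a time $t_0$ and prove that $F_\kappa(t_0)=\Pr(\zeta=\infty)$.

In the representation of Lemma~\ref{lem:mix}(ii) we have $\ell_1\ge X_{11}^2/E_{11}$. Since $\kappa_1\ge|\kappa|/r$, for every finite $T$,
\begin{equation}\label{eq:far}
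\sup_{t\le T}F_\kappa(t)\to0\qquad\text{as }|\kappa|\to\infty .
\end{equation}
Up to time $\zeta_L$ the chain moves in a finite set. By Lemma~\ref{lem:eq} and Dynkin's formula, $F_{K(t)}(t)$ stopped at $\zeta_L$ is a bounded martingale. Letting $L\to\infty$ and using Eq.~\eqref{eq:far}, we get
\begin{equation}\label{eq:mart}
F_\kappa(t_0)=\E\big[F_{K(T)}(T);\ \zeta>T\big]\qquad\text{for all }T\ge t_0 .
\end{equation}
Hence $F_\kappa(t_0)\le\Pr(\zeta=\infty)$.

For the converse, fix $\eta>0$ and put $\tilde F_\kappa(t)=F_\kappa((1+\eta)t)$. The operator $t\partial_t$ commutes with dilations, and $t\cL_t$ depends on $t$ only through the factor $x(t)$ in the death rates. Lemma~\ref{lem:eq} therefore gives
\begin{multline*}
\gamma rt\,(\partial_t+\cL_t)\tilde F_\kappa\\
=\big[x(t)-x((1+\eta)t)\big]\sum_i\theta(c_i-1)\big(c_i+\gamma(r-1)\big)A_i^-\,\big(\tilde F_{\kappa-e_i}-\tilde F_\kappa\big).
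\end{multline*}
This is at most zero, because $x(\cdot)$ is increasing and by Lemma~\ref{lem:mix}(iii). Stopping at $\zeta_L$ and letting $L\to\infty$ as before, we find that
\[
V(t)=\tilde F_{K(t)}(t)\,\mathbf 1\{t<\zeta\}
\]
is a bounded supermartingale. It converges almost surely.

We claim that its limit is $1$ on $\{\zeta=\infty\}$. For a single matrix take $\delta=\eta/2$. In Lemma~\ref{lem:mix}(ii), $\|X\|$ is at most $\max_iX_{ii}$ plus the norm of the off-diagonal part, whose law does not depend on $\kappa$. By the law of large numbers for gamma variables, $\tilde F_\kappa(t)\to1$ as $t\to\infty$, uniformly over $\kappa_1\le(1+\delta)\gamma t$. For two matrices,
\[
\ell_1\le\|E^{-1}\|\tr XX^\dagger,\qquad\E\tr XX^\dagger=mn_H+|\kappa|/\gamma .
\]
By Markov's inequality, the infimum of $\tilde F_\kappa(t)$ over $\kappa_1\le\delta(1+t)$ tends to $1$ as $t\to\infty$ and then $\delta\to0$. In both settings Lemma~\ref{lem:lyap} gives $\limsup V(t)=1$ on $\{\zeta=\infty\}$, which proves the claim.

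It follows that $\Pr(\zeta=\infty)\le V(t_0)=F_\kappa((1+\eta)t_0)$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Let $K^L$ be the chain $K$, started from $k<L$ at time $t$ and absorbed at $L$. Apply the generator of $K^L$ to the first argument of the function $\mathbf 1\{k<z\}$, or the generator of $Z$ to its second argument. Both give
\[
-B_k\mathbf 1\{z=k+1\}+D_k\mathbf 1\{z=k<L\}.
\]
The two chains run in opposite directions of time. If they are independent, $\Pr_z(K^L(u)<Z(u))$ thus has zero derivative for $u\in[t,T]$. Comparing the endpoints,
\begin{equation}\label{eq:sieg}
{\Pr}_z\big(Z(t)>k\big)=\Pr\big(K^L(T)<z\big).
\end{equation}
Next, $p_k(t)=\E\,p_{K^L(T)}(T\wedge\zeta_L)$, and $p_k(t)$ is nonincreasing in $k$ and nondecreasing in $t$. Consequently
\[
p_{z-1}(T)\,{\Pr}_z\big(Z(t)>k\big)\le p_k(t)\le{\Pr}_L\big(Z(t)>k\big)+p_L(T).
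\]
For $k\ge L$ this holds by monotonicity alone. Averaging over $K_0$ gives Eq.~\eqref{eq:bracket}. For $z=L$, the right side of Eq.~\eqref{eq:sieg} is $\Pr(\zeta_L>T)$, whose iterated limit is $p_k(t)$. Bounded convergence gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
Take $\kappa=(k)$ in Lemma~\ref{lem:mix}(ii). Let $X'$ and $E'$ be obtained from $X$ and $E$ by deleting the first row and column. They form the null model with parameters $(m-1,n_H-1,n_E)$, whose law we denote by $P'$. Dividing the first row and column of $XX^\dagger-\ell E$ by $X_{11}$ shows that
\[
X_{11}^{-2}\det(XX^\dagger-\ell E)\to\det(X'X'^\dagger-\ell E')\qquad\text{as }X_{11}\to\infty .
\]
Hence for $2\le j\le s$ we have $P_{(k)}(\ell_j\le t)\to P'(\ell_{j-1}\le t)$ as $k\to\infty$. The limit is a continuous distribution function, so the convergence is uniform in $t$.

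Applying Lemma~\ref{lem:eq} and Dynkin's formula as in Eq.~\eqref{eq:mart}, we obtain
\[
P_{(k)}(\ell_j\le t)=\E\big[P_{(K(T))}(\ell_j\le T);\ \zeta>T\big]+\E\big[P'(\ell_{j-1}\le\zeta);\ \zeta\le T\big].
\]
Since $\ell_j\le\ell_1$, Eq.~\eqref{eq:mart} places the first term between $\Pr(\zeta=\infty)$ and $\Pr(\zeta>T)$. Letting $T\to\infty$,
\[
P_{(k)}(\ell_j\le t)=\Pr(\zeta=\infty)+\E\big[P'(\ell_{j-1}\le\zeta);\ \zeta<\infty\big].
\]
By induction on $j$, starting from Theorem~\ref{thm:one}, the right side is the probability of fewer than $j$ explosions. It remains to average over $K_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vector}]
In an orthonormal basis starting with $v$, only the first row of $M+G$ has a nonzero mean. The direction of this mean does not affect the law of $H$, so we may take it to be uniform. The likelihood ratio against the null is then that of a noncentral gamma variable, namely
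\[
\sum_k\Pr(K_0=k)\,\frac{(\gamma v^\dagger Hv)^k}{(\gamma n_H)_k}.
\]
Write $\gamma v^\dagger Hv=\sum_{i=1}^mR_ix_i$, where $x_i=\gamma\ell_i$ and $R_i$ is the squared overlap of $v$ with the $i$-th eigenvector. If $H$ has a kernel, choose its basis uniformly. Under the null, $(R_i)$ is Dirichlet$(\gamma,\dots,\gamma)$ and independent of the eigenvalues.

Define polynomials $g_k$ by $\sum_kg_k(x_1,\dots,x_m)y^k=\prod_i(1-yx_i)^{-\gamma}$. The Dirichlet moments give
\begin{equation}\label{eq:dir}
\E_R\Big(\sum_iR_ix_i\Big)^k=\frac{k!}{(\gamma m)_k}\,g_k(x_1,\dots,x_m).
\end{equation}
Compare coefficients of $\omega^k$ with Eq.~\eqref{eq:main} in case 2. With $\E_0$ the null expectation, this gives
\[
\E_0\big[g_k(x_1,\dots,x_m);\ \ell_1\in dt\big]=\frac{(\gamma m)_k(\gamma n_H)_k}{k!}\,p_k'(t)\,dt .
\]
Multiplying the generating series by $(1-yx_1)^\gamma$ shows that
\[
\E_0\big[g_j(x_2,\dots,x_m);\ \ell_1\in dt\big]=h_j(t)\,dt .
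\]
Under the null, $R=R_1$ has density $\beta$, and $(R_i/(1-R))_{i\ge2}$ is an independent Dirichlet vector. Expand $(\sum R_ix_i)^k$ binomially in its first term, and apply Eq.~\eqref{eq:dir} to the other $m-1$ variables. This gives Eq.~\eqref{eq:joint}, in which all terms are nonnegative.

In the complex case 1, the sum \eqref{eq:joint} becomes
\[
(m-1)(1-u)^{m-2}(1-\xi)^{n_H}e^{\xi tu}\,\psi(\xi(1-u)),\qquad\psi(y)=\sum_j\frac{h_j(t)\,y^j}{(m-1)_j}.
\]
Its integral from $u$ to $1$ equals
\[
\xi^{1-m}(1-\xi)^{n_H}e^{\xi t}\int_0^{(1-u)\xi}(m-1)\,y^{m-2}e^{-yt}\psi(y)\,dy .
\]
For $u=0$ this is $f(t;\xi)$. Since $\psi$ does not depend on $\xi$, the last integral is $\Psi((1-u)\xi)$, and Eq.~\eqref{eq:cond} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
The chain may be taken to have $\min(r,s)$ rows, and we denote this number again by $r$. Put $x=x(t)$, substitute $x_i=xy_i$ in the integral defining $F_\kappa$, and expand $\prod\varpi(xy_i)$ in powers of $x$. This gives
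\begin{equation}\label{eq:series}
F_\kappa=\sum_{j\ge|\kappa|}a_{\kappa,j}\,x^{\gamma s\nu+j}.
\end{equation}
By Selberg's integral, $a_{\emptyset,0}$ is an explicit ratio of gamma values at half-integers.

We first truncate $\sum\pi_\kappa F_\kappa$ to $|\kappa|\le J$ and $j-|\kappa|\le J$. Let $\varrho=1+1/(2+2t)$. For $|\kappa|>J$, the inequality $\ell_1\ge X_{11}^2/E_{11}$ and Chernoff's bound give
\[
F_\kappa\le\varrho^{-J/r}\,\E\,e^{\gamma E_{11}/2},
\]
and the expectation is $e^{\gamma/2}$ or $2^{\gamma n_E}$. For complex $|y|=\varrho$ and $0\le x_i\le x$, the modulus of $\prod_i\varpi(yx_i)/\varpi(x_i)$ is at most $Q$, where $Q=e^{3s\gamma t}$ for a single matrix and $Q=(2+2t)^{s|b-1|}$ for two. By Cauchy's estimate, the $j$-th term of Eq.~\eqref{eq:series} has modulus at most $Q\varrho^{-(j-|\kappa|)}$. Thus a value of $J$ polynomial in the stated parameters makes the truncation error at most $2^{-d-1}$.

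It remains to find the coefficients. Regard $\nu\ge s$ as a real variable, with $s$ and $b$ fixed. The proof of Lemma~\ref{lem:eq} uses the model only through Eqs.~\eqref{eq:W} and \eqref{eq:z}, so it remains valid with $\{m,n_H\}$ replaced by $\{s,\nu\}$. Insert Eq.~\eqref{eq:series} into $\gamma rt(\partial_t+\cL_t)F=0$, noting that $t\partial_t$ equals $x\partial_x$ or $x(1-x)\partial_x$. The coefficient of $x^{\gamma s\nu+j}$ expresses
\[
\Big[\gamma r(\gamma s\nu+j)-\sum_i(c_i+\gamma s)(c_i+\gamma\nu)A_i^+\Big]a_{\kappa,j}
\]
as a linear combination of $a_{\kappa+e_i,j}$, $a_{\kappa-e_i,j-1}$ and $a_{\kappa,j-1}$. The multipliers are affine functions of $\nu$ with rational coefficients.

Evaluating the formulas for $\sigma_1\varphi_\kappa$ and $\cE_2\varphi_\kappa$ in Appendix~\ref{sec:lemmas} at $(1,\dots,1)$, in $r$ variables, gives $\sum A_i^+=r$ and $\sum c_iA_i^+=|\kappa|$. The bracket therefore has slope $-\gamma|\kappa|$ in $\nu$, and equals $\gamma rj$ for $\kappa=\emptyset$. It is a nonzero polynomial in $\nu$ unless $(\kappa,j)=(\emptyset,0)$.

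Order the ratios $a_{\kappa,j}/a_{\emptyset,0}$, for $|\kappa|\le j\le2J$, by increasing $j$ and then by decreasing $|\kappa|$. They solve a nonsingular triangular system of size $O(J^{r+1})$ over $\mathbb Q(\nu)$. By Cramer's rule they are ratios of determinants with entries affine in $\nu$, which can be computed in polynomial time by interpolation. The true ratios are continuous in $\nu$. Their values at the required integer $\nu$ are thus found by cancelling common factors and evaluating.

Finally, zonal polynomials in a fixed number of variables are computable in polynomial time by the branching recursion used in \cite{KE}. This gives the weights in Eq.~\eqref{eq:pi} and Remark~\ref{rem:weights}. The remaining factors are exponentials, square roots and powers of $\sqrt\pi$, each needed to polynomially many bits.
\end{proof}

%----------------------------------------------------------------------
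\section{Proofs of the lemmas}\label{sec:lemmas}
%----------------------------------------------------------------------

\begin{proof}[Proof of Lemma \ref{lem:mix}]
We use the following standard facts; see \cite{James} and \cite[Ch.~XI]{FK}. The value $C_\kappa(S)$ depends only on the nonzero eigenvalues of $S$. For $m\times m$ positive semidefinite $S,U$ and a Haar orthogonal or unitary matrix $O$,
\begin{equation}\label{eq:sph}
\E\,C_\kappa(SOUO^\dagger)=\frac{C_\kappa(S)C_\kappa(U)}{C_\kappa(I_m)},\qquad
\E\prod_i\Delta_i(OSO^\dagger)^{\kappa_i-\kappa_{i+1}}=\frac{C_\kappa(S)}{C_\kappa(I_m)},
\end{equation}
where $\Delta_i$ is the $i$-th leading principal minor. Also, given $M$, the nonzero eigenvalues of $\gamma H$ have density
\begin{equation}\label{eq:james}
e^{-\gamma\tr\Omega}\sum_\kappa\frac{C_\kappa(\gamma\Omega)\,\varphi_\kappa}{|\kappa|!\,(\gamma\nu)_\kappa}
\end{equation}
relative to their null law. This is James's formula, applied to the transposed matrix if $n_H<m$.

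Let $Q_\kappa$ be the null law of $(H,E)$ reweighted by $C_\kappa(H)$. We first check that the roots have law $P_\kappa$ under $Q_\kappa$. For a single matrix this is the definition. For two matrices, put $S=H+E$ and $U=S^{-1/2}HS^{-1/2}$, whose nonzero eigenvalues are the $x_i$. Under the null, $S$ and $U$ are independent, by the polar decomposition of an $m\times N$ Gaussian matrix, and $S$ is rotation invariant. By Eq.~\eqref{eq:sph}, $\E[C_\kappa(H)\mid U]=\E[C_\kappa(SU)\mid U]$ is a constant multiple of $C_\kappa(U)$, as required.

Since $E$ is rotation invariant and independent of $H$, the law of the roots depends only on the law of the eigenvalues of $H$. By Eq.~\eqref{eq:james}, the latter is the same as under $\sum\pi_\kappa Q_\kappa$. This proves (i).

By Eq.~\eqref{eq:sph}, reweighting the null law by $\prod_i\Delta_i(H)^{\kappa_i-\kappa_{i+1}}$ gives the same eigenvalue law as $Q_\kappa$. In the Bartlett decomposition $H=XX^\dagger$ this weight equals $\prod_iX_{ii}^{2\kappa_i}$. It raises the shape parameter of $\gamma X_{ii}^2$ by $\kappa_i$, which proves (ii).

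For (iii), condition on $E$ and on the diagonal of $X$. The set $\{X:\|E^{-1/2}X\|^2\le t\}$ is convex. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}, its conditional probability is a log-concave function of $(X_{11},\dots,X_{ss})\in\mathbb R^s$. Changing the sign of a column shows that this function is even in each variable. It is therefore nonincreasing in each $|X_{ii}|$. Since $X_{ii}$ increases stochastically with $\kappa_i$, (iii) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eq}]
In the variables $x_1,\dots,x_s$, define
\[
\sigma_1=\sum_ix_i,\qquad\cE_k=\sum_ix_i^k\partial_i,\qquad\cD_k=\sum_ix_i^k\partial_i^2+2\gamma\sum_{i\ne l}\frac{x_i^k}{x_i-x_l}\,\partial_i ,
\]
and $\mathcal C=\frac12\cD_2-\gamma(s-1)\cE_1$. Pad $\kappa$ with zeros to $s$ rows, and let $\tilde A_i^\pm$ be the products \eqref{eq:A} with $s$ in place of $r$. We use the eigenvalue equation, the Pieri rule and the first-order binomial formula for zonal polynomials \cite{Stanley,Lassalle}:
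\begin{gather*}
\mathcal C\varphi_\kappa=\sum_i\Big[\frac{\kappa_i(\kappa_i-1)}{2}-\gamma(i-1)\kappa_i\Big]\varphi_\kappa,\\
\sigma_1\varphi_\kappa=\sum_i\tilde A_i^+\varphi_{\kappa+e_i},\qquad
\cE_0\varphi_\kappa=\sum_i\big(c_i+\gamma(s-1)\big)\tilde A_i^-\varphi_{\kappa-e_i}.
\end{gather*}
Passing from $\kappa$ to $\kappa+e_i$ raises the eigenvalue of $\mathcal C$ by $c_i$. Direct computation gives the commutators
\[
[\mathcal C,\sigma_1]=\cE_2,\quad[\mathcal C,\cE_2]=\cD_3+\big(1-2\gamma(s-1)\big)\cE_2,\quad[\cE_0,\mathcal C]=\cD_1-\gamma(s-1)\cE_0 .
\]
Consequently
\begin{align*}
\cE_2\varphi_\kappa&=\sum_ic_i\,\tilde A_i^+\varphi_{\kappa+e_i},\\
\cD_3\varphi_\kappa&=\sum_ic_i\big(c_i-1+2\gamma(s-1)\big)\tilde A_i^+\varphi_{\kappa+e_i},\\
\cD_1\varphi_\kappa&=\sum_i\big(c_i-1+\gamma(s-1)\big)\big(c_i+\gamma(s-1)\big)\tilde A_i^-\varphi_{\kappa-e_i},
\end{align*}
while $\cE_1$ and $\cD_2$ multiply $\varphi_\kappa$ by constants.

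Set $(\epsilon,a')=(0,1)$ for a single matrix and $(\epsilon,a')=(1,a+b)$ for two, and let $\chi(x)=x(1-\epsilon x)$. In both settings,
\[
t\partial_t=\chi(x)\partial_x,\qquad\frac{(\chi\,x^{a-1}\varpi)'}{x^{a-1}\varpi}=a-a'x,\qquad\theta(c)=a'+\epsilon\big(c+2\gamma(s-1)\big).
\]
For the threshold $x=x(t)$, introduce two operators in divergence form:
\begin{align*}
\mathcal Tf&=\frac1W\sum_i\partial_i\big(\chi(x_i)Wf\big)=\big(\cE_1+\gamma s\nu-\epsilon\cE_2-\theta(0)\sigma_1\big)f,\\
\mathcal Af&=\frac1W\sum_i\partial_i\big((x-x_i)\chi(x_i)W\partial_if\big)\\
&=x\big(\cD_1+a\cE_0-\epsilon\cD_2-a'\cE_1\big)f+\big(\epsilon\cD_3+(a'+\epsilon)\cE_2-\cD_2-(a+1)\cE_1\big)f .
\end{align*}
Since $a+\gamma(s-1)=\gamma\nu$, the preceding formulas give
\begin{equation}\label{eq:key}
\begin{aligned}
(\mathcal A-\gamma r\mathcal T)\varphi_\kappa={}&\sum_i(c_i+\gamma r)\,\theta(c_i)\,\tilde A_i^+\varphi_{\kappa+e_i}\\
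&+x\sum_i(c_i-1+\gamma\nu)\big(c_i+\gamma(s-1)\big)\tilde A_i^-\varphi_{\kappa-e_i}-\Gamma\varphi_\kappa ,
\end{aligned}
\end{equation}
for a scalar $\Gamma=\Gamma(\kappa,x)$.

Now let $\kappa$ have at most $r$ rows. The only partition in Eq.~\eqref{eq:key} that could have more than $r$ rows is $\kappa+e_{r+1}$. Its coefficient vanishes, because $c_{r+1}=-\gamma r$. For $i\le r$, the factors of $\tilde A_i^\pm$ with $l>r$ telescope, so that
\begin{equation}\label{eq:tele}
(c_i+\gamma r)\tilde A_i^+=(c_i+\gamma s)A_i^+,\qquad\big(c_i+\gamma(s-1)\big)\tilde A_i^-=\big(c_i+\gamma(r-1)\big)A_i^- .
\end{equation}

Let $S_x$ be the set on which fewer than $j$ coordinates exceed $x$. It is a finite union of boxes, whose faces lie in the hyperplanes $x_i=x$ or on the boundary of the support of $W$. On a face of the latter kind with normal $e_i$, the product $\chi(x_i)W$ vanishes because $a,b>0$, and in the single-matrix setting it decays exponentially at infinity. Since $2\gamma\ge1$, $W$ is locally Lipschitz across the diagonals $x_i=x_l$. For a polynomial $f$, the divergence theorem thus gives
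\[
\int_{S_x}(\mathcal Af)\,W=0,\qquad\int_{S_x}(\mathcal Tf)\,W=\chi(x)\,\partial_x\int_{S_x}f\,W .
\]
In the first identity the flux through $x_i=x$ vanishes. In the second, this flux is $\chi(x)$ times the derivative of the integral with respect to the position of those faces. The second identity also shows that the derivative is continuous.

Integrate Eq.~\eqref{eq:key} against $W$ over $S_x$ and divide by $z_\kappa$. By Eq.~\eqref{eq:z}, $z_{\kappa+e_i}/z_\kappa=(c_i+\gamma\nu)/\theta(c_i)$. Using Eq.~\eqref{eq:tele}, we obtain
\begin{multline*}
\gamma rt\,\partial_tu_\kappa+\sum_{i\le r}(c_i+\gamma s)(c_i+\gamma\nu)A_i^+u_{\kappa+e_i}\\
+x\sum_{i\le r}\theta(c_i-1)\big(c_i+\gamma(r-1)\big)A_i^-u_{\kappa-e_i}=\Gamma u_\kappa .
\end{multline*}
Integrating over the whole support instead gives the same equation with $u\equiv1$. Hence $\Gamma$ is the sum of the coefficients of the $u_{\kappa\pm e_i}$. Since $\{s,\nu\}=\{m,n_H\}$, the equation reads $(\partial_t+\cL_t)u=0$.
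\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lyap}]
Put $\mathcal G=\gamma rt(\partial_t+\cL_t)$ and $k=\kappa_1$. We construct $f(t,k)\in[0,1]$, nondecreasing in $k$, such that $\mathcal Gf\ge c>0$ whenever $t$ is large and Eq.~\eqref{eq:safe} fails.

For the first row, $A_1^+\ge1$ and $0\le A_1^-\le1$. After multiplication by $\gamma rt$, its birth rate is therefore at least $k^2$. For $k\ge1$ its death rate is at most $\gamma t(k+C)$ for a single matrix, and at most $x(t)k^2+Ck$ for two. Here $C$ depends only on the dimensions.

For a single matrix take $f=1-1/(k+1)$. Uniformly over $k>(1+\delta)\gamma t$, as $t\to\infty$,
\[
\mathcal Gf\ge\frac{k^2}{(k+1)(k+2)}-\frac{\gamma t\,(k+C)}{k(k+1)}\ge\frac{\delta}{1+\delta}-o(1).
\]

For two matrices put $h=1/(1+t)=1-x(t)$ and $y=hk$. Take $f=g(y)$, where $g(y)=e^{-A/y}$, $g(0)=0$, and $A$ is chosen below. Then
\begin{multline*}
\mathcal Gf\ge-\gamma r\,yg'(y)+k^2\big[g(y+h)-2g(y)+g(y-h)\big]\\
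+(hk^2-Ck)\big[g(y)-g(y-h)\big].
\end{multline*}
The $i$-th derivative of $g$ is $O(y^{-i-1})$ for $i\ge1$ and $y\ge\delta/2$. With $C'=C+\gamma r$, Taylor's formula gives, uniformly over $y>\delta$,
\begin{align*}
\mathcal Gf&\ge y^2g''(y)+(y^2-C'y)g'(y)-O(h)\\
&=g(y)\Big[\frac{A^2}{y^2}-(2+C')\frac Ay+A\Big]-O(h).
\end{align*}
For $A=1+(2+C')^2/4$ the bracket is at least $1$, so $\mathcal Gf\ge g(\delta)-O(h)$.

In either setting, start the chain from any state at a large time $t_1$, and let $\tau$ be the first time from $t_1$ on at which Eq.~\eqref{eq:safe} holds. Since $0\le f\le1$, Dynkin's formula gives, for all $L$ and $T\ge t_1$,
\[
\frac{c}{\gamma r}\;\E\log\frac{\tau\wedge\zeta_L\wedge T}{t_1}\le1 .
\]
Thus $\tau\wedge\zeta<\infty$ almost surely. Applying this at every large integer $t_1$, through the Markov property, proves the lemma.
\end{proof}

\end{document}
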